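\documentclass[12pt]{report}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Consistency of $k$-Nearest Neighbour Classification with a Family of Distances by Counting Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-nearest neighbour ($k$-NN) classifier can be used with many distances besides the Euclidean norm. Hatko proved that it is universally consistent on $\R^d$ when the distance is drawn at random, independently of the data, from a family of uniformly locally Lipschitz functions that increase along rays. In this paper we give a short proof of his theorem.

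We first reduce the problem to comparing the regression function at the query with its values at the neighbours of the query. We then make this comparison by counting edges in the nearest neighbour graph. Apart from elementary facts, the only result we quote is Lusin's theorem. We do not need Stone's theorem, the Cover--Hart lemma, or differentiation of measures. The count remains valid if each point has a distance of its own, so the same proof allows the distance to depend on the query and the unlabelled sample, which answers a question of Hatko.
\end{abstract}

\chapter{An Introduction to the Problem}

In this chapter we describe the theorem and the idea of the proof. We then fix our notation and prove the one statistical inequality that we need.

\section{An Informal Overview}

The $k$-NN classifier predicts the label of a query by a vote among the $k$ sample points closest to it. Stone \cite{Stone} proved that with the Euclidean distance this rule is \emph{universally consistent}: whatever the distribution of the data, its error tends to the least possible error, provided that $k \to \infty$ and $k/n \to 0$ as the sample size $n$ grows. The main theorem of Hatko's thesis \cite{Hatko} (Theorem 4.1.9) extends this to distances $\rho_n(x-y)$, where $\rho_n$ is a random function that may change with $n$ and need not be homogeneous or satisfy the triangle inequality.

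The proof in \cite{Hatko} is the only one we know of for that theorem. It first establishes a strengthened form of Stone's theorem on weighted averages. It then checks the hypotheses through eight lemmas, together with the lemma of Cover and Hart \cite{CoverHart} that the $k^{\text{th}}$ neighbour converges to the query. For the Euclidean norm alone, the simplest proof we know of is that of Collins, Kumari and Pestov \cite{CKP}. They settle the case of a continuous regression function with the Cover--Hart lemma, and pass to the general case with Lusin's theorem, the Tietze extension theorem and Stone's geometric lemma. For a fixed metric there is also a route through the Lebesgue--Besicovitch differentiation theorem, found in \cite{Devroye} and \cite{CerouGuyader} (see \cite{Pestov} for a corrected statement).

Our proof is closest to that of \cite{CKP}, but it has no separate continuous case and no approximating function. We put the query and the sample together, and draw an edge from each of the $n+1$ points to each of its $k$ neighbours. By symmetry, it is enough to show that the regression function changes little along most edges. Lusin's theorem gives a compact set of nearly full measure on which this function is continuous, and we cut this set into finitely many small cells. An edge with a large change must start outside the set, or start in a cell holding at most $k$ points, or be a short edge that leaves the set. There are few edges of each kind, and this proves the theorem.

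\section{The $k$-Nearest Neighbour Classifier}

Let $(X_0,Y_0), (X_1,Y_1), \dots, (X_n,Y_n)$ be iid pairs in $\R^d \times \{0,1\}$. The point $X_0$ is the \emph{query}, and the pairs with indices $1, \dots, n$ form the \emph{labelled sample}. We write $\mu$ for the distribution of $X_0$ and $\eta: \R^d \to [0,1]$ for a Borel version of the \emph{regression function} $\eta(x) = \Prob(Y_0 = 1 \mid X_0 = x)$. The \emph{Bayes classifier} predicts $1$ exactly when $\eta(X_0) \geq 1/2$, and its error is the \emph{Bayes error} $\ell^* = \E[\min\{\eta(X_0), 1-\eta(X_0)\}]$. All other randomness, such as a random distance or tiebreaking variables, is collected in a random element $V$ that is independent of the $n+1$ pairs. We always have $1 \leq k \leq n$.

\begin{definition}
Let $x_0, \dots, x_n \in \R^d$ (with repetitions allowed) and let $\rho: \R^d \to \R \cup \{\infty\}$. A $k$-element set $N \subseteq \{0, \dots, n\} \setminus \{i\}$ is a \emph{set of $k$ nearest neighbours of $x_i$ for $\rho$} if, for all $j \in N$ and $l \neq i$,
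\begin{equation}
\label{eq:Neighbours}
\rho(x_i - x_l) < \rho(x_i - x_j) \quad \Longrightarrow \quad l \in N .
\end{equation}
\end{definition}

This definition covers every way of breaking distance ties. A $k$-NN rule selects such a set for the query,
\begin{equation}
\label{eq:Selection}
N_0 = \nu_n(X_0, X_1, \dots, X_n, V),
\end{equation}
where $\nu_n$ is measurable. It computes $\eta_n = \frac1k \sum_{j \in N_0} Y_j$, and predicts $\hat{Y}_n = 1$ if $\eta_n \geq 1/2$ and $\hat{Y}_n = 0$ otherwise. The rule is \emph{universally consistent} if $\Prob(\hat{Y}_n \neq Y_0) \to \ell^*$ for every distribution of $(X_0, Y_0)$. The conditional error given the labelled sample lies in $[\ell^*, 1]$, so this is the same as its convergence to $\ell^*$ in probability.

The next lemma combines two standard estimates (see \cite{DGL}, Chapters 2 and 6).

\begin{lemma}
\label{lemma:Error}
Any rule of the above form satisfies
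\begin{equation}
\Prob(\hat{Y}_n \neq Y_0) - \ell^* \leq \frac{1}{\sqrt{k}} + \frac{2}{k} \, \E\Bigg[ \sum_{j \in N_0} |\eta(X_j) - \eta(X_0)| \Bigg] .
\end{equation}
\end{lemma}
\begin{proof}
Given $X_0$, $V$ and the labelled sample, $Y_0$ equals $1$ with probability $\eta(X_0)$. Disagreeing with the Bayes classifier therefore adds $2|\eta(X_0) - 1/2|$ to the conditional error, and this only happens when $1/2$ lies between $\eta(X_0)$ and $\eta_n$. Hence the left side is at most $2\E|\eta_n - \eta(X_0)|$. Now
\begin{equation*}
\eta_n - \eta(X_0) = \frac1k \sum_{j \in N_0} \big(Y_j - \eta(X_j)\big) + \frac1k \sum_{j \in N_0} \big(\eta(X_j) - \eta(X_0)\big) .
\end{equation*}
Given $X_0, \dots, X_n$ and $V$, the set $N_0$ is fixed, and the first term is an average of $k$ independent variables with mean zero and variance at most $1/4$. Its expected absolute value is thus at most $1/(2\sqrt{k})$, and the triangle inequality finishes the proof.
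\end{proof}

\chapter{$k$-NN with Uniformly Locally Lipschitz Functions}

In this chapter we prove two lemmas about finite sets of points, and then obtain the theorem by taking an expectation.

\section{The Family of Distances}

We fix a norm $\norm{\cdot}$ on $\R^d$ and constants $\alpha \geq 0$ and $\beta, \gamma, r > 0$, and we write $B_r = \{x : \norm{x} < r\}$. Let $\F$ be a family of measurable functions $\rho: \R^d \to \R \cup \{\infty\}$, each satisfying:
\begin{enumerate}
\item $\rho$ is finite and $\alpha$-Lipschitz on $B_r$.
\item $\frac{d}{d\lambda} \rho(\lambda x) \geq \beta \norm{x}$ for all $x \in B_r \setminus \{0\}$ and $0 < \lambda < 1$.
\item $\rho(x) \geq \gamma$ for all $x \notin B_r$.
\item $\rho(0) = 0$.
\end{enumerate}
These are the conditions of \cite{Hatko} (Section 4.1), except that we do not require $\rho$ to be symmetric. By enlarging $\alpha$ we may suppose that $\alpha \geq \beta$. The mean value theorem gives
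\begin{equation}
\label{eq:Radial}
\rho(\lambda x) + \beta (1-\lambda) \norm{x} \leq \rho(x) \qquad \text{for } x \in B_r, \ 0 \leq \lambda \leq 1 .
\end{equation}
From the case $\lambda = 0$ and conditions 1, 3 and 4 we get
\begin{equation}
\label{eq:Size}
\rho(x) \leq \alpha \norm{x} \ \text{ on } B_r, \qquad \rho(x) \geq \min\{\beta \norm{x}, \gamma\} \ \text{ on } \R^d .
\end{equation}

The unit sphere of $\norm{\cdot}$ is compact, so we can partition it into finitely many pieces of diameter less than $\beta/\alpha$. We let $c$ be the number of pieces. Two nonzero vectors $u, v$ are \emph{in the same cone} if $u/\norm{u}$ and $v/\norm{v}$ belong to the same piece.

\section{Counting Edges in the Neighbour Graph}

\begin{definition}
Let $x_0, \dots, x_n \in \R^d$. For each $i$, let $N_i$ be a set of $k$ nearest neighbours of $x_i$ for some $\rho_i \in \F$. The directed graph on $\{0, \dots, n\}$ with an edge $i \to j$ whenever $j \in N_i$ is called a \emph{neighbour graph}. It has $k(n+1)$ edges.
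\end{definition}

Our first lemma is a version of the geometric lemma of Stone \cite{Stone}, who already used one system of cones for a bounded family of rescalings of the coordinates. Splitting a vector into a radial part and a small error is the method of \cite{Duan} and \cite{Hatko}. There, vectors are normalized and ordered by the distance used for $k$-NN. We use the fixed norm for both purposes, which shortens the calculation and makes it valid for all of $\F$ at once. The observation that ties do no harm once coinciding points are left out is taken from \cite{CKP}.

\begin{lemma}
\label{lemma:Degree}
In a neighbour graph, each vertex $j$ receives at most $ck$ edges $i \to j$ with $0 < \norm{x_i - x_j} < r$.
\end{lemma}
\begin{proof}
After a translation, $x_j = 0$. We sort the indices $i$ in question into at most $c$ groups according to the cone of $x_i$, and show that each group has at most $k$ members.

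Choose $i$ in a group with $\norm{x_i}$ largest, and let $l$ be any other member. Put $\lambda = \norm{x_l}/\norm{x_i} \in (0,1]$ and write
\begin{equation*}
x_i - x_l = (1-\lambda) x_i + e, \qquad e = \norm{x_l} \left( \frac{x_i}{\norm{x_i}} - \frac{x_l}{\norm{x_l}} \right) .
\end{equation*}
The two points are in the same cone, so $\norm{e} < (\beta/\alpha) \lambda \norm{x_i}$. In particular $\norm{x_i - x_l} < \norm{x_i} < r$. The Lipschitz condition and \eqref{eq:Radial} now give
\begin{equation*}
\rho_i(x_i - x_l) < \rho_i\big((1-\lambda) x_i\big) + \beta \lambda \norm{x_i} \leq \rho_i(x_i) = \rho_i(x_i - x_j) .
\end{equation*}
By \eqref{eq:Neighbours}, $l \in N_i$. So the $k$-element set $N_i$ contains every member of the group except $i$, and it also contains $j$, which is not a member. Hence the group has at most $k$ members.
\end{proof}

The next lemma takes the place of both Stone's theorem and the Cover--Hart lemma. Discarding cells that hold few points is a familiar device for Lipschitz regression functions, see \cite{GKKW} (Chapter 6) and \cite{SSBD} (Chapter 19). We apply it inside a compact set on which $\eta$ is continuous, the same kind of set that is used in \cite{CKP}.

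\begin{lemma}
\label{lemma:Count}
Let $K \subseteq \R^d$ be a compact set such that the restriction $\eta|_K$ is continuous, and let $\epsilon > 0$. There is a number $M$, not depending on $n$ or $k$, such that every neighbour graph on any points $x_0, \dots, x_n$ satisfies
\begin{equation}
\label{eq:Count}
\sum_{i=0}^n \sum_{j \in N_i} |\eta(x_j) - \eta(x_i)| \leq \epsilon k (n+1) + (c+1) k m + M k^2 ,
\end{equation}
where $m$ is the number of indices $i$ with $x_i \notin K$.
\end{lemma}
\begin{proof}
By uniform continuity, there is $\delta \in (0,r)$ such that $|\eta(x) - \eta(y)| \leq \epsilon$ for all $x, y \in K$ with $\norm{x-y} < \delta$. Put $t = \min\{\beta\delta, \gamma\}$, so that $t/\alpha < r$. Partition $K$ into finitely many cells of diameter less than $t/\alpha$, and let $M$ be their number.

Call an edge $i \to j$ \emph{bad} if $|\eta(x_j) - \eta(x_i)| > \epsilon$. We count the bad edges according to where they start, with repeated points counted with multiplicity.
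\begin{enumerate}
\item \emph{The point $x_i$ is outside $K$.} There are $m$ such indices $i$, and they send $km$ edges.

\item \emph{The cell of $x_i$ holds at most $k$ points.} There are at most $Mk$ such indices $i$, and they send at most $Mk^2$ edges.

\item \emph{The cell of $x_i$ holds more than $k$ points.} By the upper bound in \eqref{eq:Size}, at least $k$ indices $l \neq i$ satisfy $\rho_i(x_i - x_l) < t$. Then $\rho_i(x_i - x_j) < t$ as well, since otherwise $N_i$ would contain all of these indices in addition to $j$. The lower bound in \eqref{eq:Size} gives $\norm{x_i - x_j} < \delta$. As the edge is bad and $x_i \in K$, we must have $x_j \notin K$, and in particular $x_j \neq x_i$. This leaves $m$ choices for $j$, so by Lemma \ref{lemma:Degree} there are at most $ckm$ such edges.
\end{enumerate}
A bad edge contributes at most $1$ to the sum in \eqref{eq:Count}, and any other edge contributes at most $\epsilon$.
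\end{proof}

\section{Universal Consistency}

We now come to the main theorem. Its last sentence contains Theorem 4.1.9 of \cite{Hatko}, including the part about increasing transformations.

\begin{theorem}
\label{theorem:Main}
Let $\F$ satisfy conditions 1--4, and let $\mathcal{G}$ be the family of all functions $h \circ \rho$ with $\rho \in \F$ and $h$ strictly increasing. Let $k \to \infty$ and $k/n \to 0$ as $n \to \infty$. Suppose that $\nu_n(x_0, \dots, x_n, v)$ is always a set of $k$ nearest neighbours of $x_0$ for some function in $\mathcal{G}$, which may depend on $n, x_0, \dots, x_n$ and $v$. Then the resulting $k$-NN rule is universally consistent. In particular, $k$-NN is universally consistent with any sequence of random functions from $\F$ or $\mathcal{G}$ that is independent of the labelled sample and the query.
\end{theorem}
\begin{proof}
Condition \eqref{eq:Neighbours} is the same for $h \circ \rho$ as for $\rho$, so we may suppose that all the distances belong to $\F$.

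For each $i$, let $N_i$ be the set of neighbours that the rule selects when $X_i$ and $X_0$ trade places. That is, if $\tau$ is the permutation exchanging $0$ and $i$,
\begin{equation*}
N_i = \tau\big( \nu_n(X_{\tau(0)}, X_{\tau(1)}, \dots, X_{\tau(n)}, V) \big) .
\end{equation*}
The sets $N_0, \dots, N_n$ form a neighbour graph on $X_0, \dots, X_n$. Exchanging two points does not change the distribution of $(X_0, \dots, X_n, V)$, so the sums $\sum_{j \in N_i} |\eta(X_j) - \eta(X_i)|$ have the same expectation for all $i$.

Let $\epsilon > 0$. Lusin's theorem (\cite{Kechris}, Theorem 17.12) states that for a Borel function $\eta$ and a Borel probability measure $\mu$ on $\R^d$, there is a compact set $K$ with $\mu(\R^d \setminus K) \leq \epsilon$ such that $\eta|_K$ is continuous. We apply Lemma \ref{lemma:Count} with this $K$, take expectations, and divide by $k(n+1)$. Since $\E[m] \leq \epsilon(n+1)$, we obtain
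\begin{equation*}
\frac1k \, \E\Bigg[ \sum_{j \in N_0} |\eta(X_j) - \eta(X_0)| \Bigg] \leq (c+2)\epsilon + \frac{Mk}{n+1} .
\end{equation*}
Hence, by Lemma \ref{lemma:Error},
\begin{equation}
0 \leq \Prob(\hat{Y}_n \neq Y_0) - \ell^* \leq \frac{1}{\sqrt{k}} + \frac{2Mk}{n+1} + 2(c+2)\epsilon .
\end{equation}
The first two terms on the right tend to zero. As $\epsilon$ is arbitrary and $c$ does not depend on it, the rule is consistent.

The last sentence of the theorem is the case in which $V$ consists of the $n^{\text{th}}$ random function and the tiebreaking variables.
\end{proof}

\begin{remark}
The theorem also holds for a plurality vote among finitely many labels. Let $\eta^y$ and $\eta_n^y$ be the regression function and its estimate for the indicator of the label $y$. The error exceeds the Bayes error by at most $\sum_y \E|\eta_n^y - \eta^y(X_0)|$, and the argument above shows that each term tends to zero.
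\end{remark}

\section{Distances that Depend on the Sample}

The first question in Chapter 7 of \cite{Hatko} is whether a distance from a bounded family of norms, or from a Lipschitz family, may be chosen using the sample points and the query. Theorem \ref{theorem:Main} answers this for Lipschitz families, and the case of norms follows.

\begin{corollary}
Let $C \geq 1$. For each $n$, let $\rho_n$ be a norm with $\frac1C \norm{\cdot} \leq \rho_n \leq C \norm{\cdot}$, chosen measurably from $X_0, X_1, \dots, X_n$ and $V$. If $k \to \infty$ and $k/n \to 0$, then $k$-NN with the norms $\rho_n$ is universally consistent.
\end{corollary}
\begin{proof}
Such a norm $\rho$ is $C$-Lipschitz by the triangle inequality, and $\frac{d}{d\lambda}\rho(\lambda x) = \rho(x) \geq \norm{x}/C$ for $\lambda > 0$. Conditions 1--4 therefore hold with $\alpha = C$, $\beta = \gamma = 1/C$ and $r = 1$, and Theorem \ref{theorem:Main} applies.
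\end{proof}

This does not conflict with Example 3.4.1 of \cite{Hatko}, in which each of $n$ points on a circle is the nearest neighbour of the centre for some norm in a bounded family. That example counts the points that the centre can choose as a neighbour. Lemma \ref{lemma:Degree} counts the points that can choose the centre, and only this second number enters our proof.

\chapter{Future Prospects}

We finish with two questions from \cite{Hatko} that our argument leaves open, and point out the step at which it stops in each case.
\begin{itemize}
\item The distance might be learned from the same labels that are used in the vote. Lemmas \ref{lemma:Degree} and \ref{lemma:Count} hold however the distances are chosen. The variance estimate in Lemma \ref{lemma:Error} does not, and it would have to be replaced by a bound that is uniform over the family.

\item The $\ell^p$ quasinorms with $0 < p < 1$ satisfy bounds of the form \eqref{eq:Size}, but they are not Lipschitz when $d \geq 2$, so the proof of Lemma \ref{lemma:Degree} does not apply. For them one would need another way to count the bad edges of the third kind.
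\end{itemize}

\end{document}
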